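# Near-optimal Finite-horizon Approximations for Episodic Equilibrium in Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeating an equilibrium of the $M$-stage version of a stochastic game (SG) gives an approximate episodic equilibrium of the infinite-horizon game (Sayin, 2023). The known error bound involves the span $\delta$ of the finite-horizon values. This span can be of order $M$, in which case the error for time-averaged utilities need not decay. This paper shows that, for two agents with arbitrary rewards and discount factors, adding suitable opening and closing stages to the episode replaces $\delta$ by $O(\log(2+\delta))$. The error becomes $O(\log M/M)$, which is optimal up to the logarithm. The only hypothesis is that the agents cannot force the state into disjoint sets. For strongly connected aperiodic SGs, this hypothesis characterizes when $o(M)$ added stages can always make the error vanish. For any number of agents, a coalitional version of the hypothesis gives a polynomially decaying error. It also bounds the span at the limits of episodic individual Q-learning uniformly in $M$.

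## 1 Introduction

In a stochastic game (SG), non-cooperative agents jointly control a Markov chain and collect rewards along its trajectory (Shapley, 1953). Over a finite horizon, backward induction produces an equilibrium in Markov strategies. The infinite horizon is harder, particularly with time-averaged utilities, where good strategies may have to depend on the whole history (Blackwell and Ferguson, 1968).

Sayin (2023) connects the two settings through *episodic equilibrium*, in which strategies depend on the state and on the position within an episode of fixed length. By his main approximation theorem, repeating an $\widehat\epsilon$-equilibrium of the $M$-stage game leaves a time-averaged agent $i$ with an incentive to deviate of at most $(\widehat\epsilon^i+\delta^i)/M$. Here $\delta^i$ is the span of the agent's $M$-stage utility over initial states. The theorem does not control $\delta^i$. Even in a fully connected identical-interest SG with two states, the bound and the true error can both equal $1$ for every $M$ (see Example 1).

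This paper removes that obstacle by adding stages around the given finite-horizon equilibrium, which is itself left unchanged. In every two-agent SG, the span term can be multiplied by a contraction coefficient of a reward-free zero-sum game, at a small additive cost. If the agents cannot force the state into disjoint sets, this replaces the span by its logarithm. The error is then $O(\log M/M)$ for all rewards, all discount factors and all exact finite-horizon equilibria (see Theorem 1). A converse shows that the hypothesis cannot be weakened for strongly connected aperiodic SGs (see Theorem 2).

For more than two agents, the paper uses opening stages obtained from smoothed best responses. Under a coalitional version of the hypothesis, $O(M^{1-\theta})$ such stages give error $O(M^{-\theta})$ for an explicit $\theta>0$ (see Theorem 3). The same result sharpens the learning guarantee of Sayin (2023), since the span in that guarantee is then bounded independently of $M$ (see Corollary 1). For identical-interest SGs, and for SGs with a single time-averaged agent, this requires only a strongly connected aperiodic transition graph.

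Earlier finite-horizon approximations mostly rely on discounting or on ergodicity. Discounting underlies the periodic strategies of Pérolat et al. (2016) and the truncations of Daskalakis et al. (2023) and Yorulmaz et al. (2026). Ergodicity under all strategies underlies the average-reward rolling-horizon bounds of Hernández-Lerma and Lasserre (1990) and Chang and Marcus (2003). Stationary time-averaged equilibria are known to exist under recurrence conditions (Sobel, 1971; Federgruen, 1978). In the games considered here, equilibrium play may split the states into several closed classes.

The hypothesis is a finite-time version of the absence of disjoint *dominions*, which characterizes ergodicity of zero-sum SGs (Akian et al., 2015, 2020; Hochart, 2019). The proofs borrow from those works the idea that an agent's low-value states form a set that the opponent can enforce. Their analysis rests on monotonicity of the Shapley operator, which general-sum equilibrium values lack. Chatterjee and Lurie (2026) use a dominion condition to construct multi-agent equilibria in which observed deviations are punished. Episodic strategies cannot react to past actions in this way. The closing stages below instead use mutual minmaxing, a two-player device from Fudenberg and Maskin (1986), and play it unconditionally in every episode.

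Section 2 recalls the model and the known bound. Section 3 treats two agents and Section 4 treats any number of agents. Section 5 derives the learning and existence results, and Section 6 lists what remains open.

## 2 Episodic Equilibrium and the Span Term

Consider an $N$-agent SG $\langle S,(A^i,r^i)_{i=1}^N,p\rangle$ with finite state and action sets, rewards $r^i(s,a)\in[0,1]$, and transition kernel $p(s_+\mid s,a)$. Let $\Delta^i$ be the simplex over $A^i$, and extend functions of actions multilinearly to mixed actions. Write $\bar A:=\max_i|A^i|$, let $p_0$ be the smallest positive transition probability, and put $\rho:=p_0/\bar A$. The *span* of a function $w$ on a finite set is $\mathrm{sp}(w):=\max w-\min w$. The *transition graph* $G$ has an edge from $s$ to $s_+$ if $p(s_+\mid s,a)>0$ for some $a$.

Agent $i$ has a discount factor $\gamma^i\in(0,1]$, where $\gamma^i=1$ is the time-averaged case. With $\Gamma^i_M:=\sum_{k=0}^{M-1}(\gamma^i)^k$, the $M$-stage and infinite-horizon utilities of a behavioral profile $\pi$ are

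$$
\widehat U^i_M(\pi;s):=\mathrm E\Big[\sum_{k=0}^{M-1}(\gamma^i)^k r^i(s_k,a_k)\,\Big|\,s_0=s\Big],
\qquad
U^i(\pi;s):=\limsup_{M\to\infty}\frac{\widehat U^i_M(\pi;s)}{\Gamma^i_M}.
$$

Note that $(\gamma^i)^M/\Gamma^i_M\le 1/M$.

An *$M$-stage $\widehat\epsilon$-equilibrium* is a Markov profile $\widehat\pi$ of length $M$ such that, from every initial state, no agent $i$ can raise $\widehat U^i_M$ by more than $\widehat\epsilon^i$ through a behavioral deviation. It is *exact* if $\widehat\epsilon=0$. Its spans are

$$
\delta^i:=\mathrm{sp}\big(\widehat U^i_M(\widehat\pi;\cdot)\big),\qquad \delta:=\sum_{i=1}^N\delta^i\le NM .
$$

**Definition 1 (Episodic equilibrium).** A Markov profile of finite length is an *$\epsilon$-episodic equilibrium* if, when it is repeated periodically, no agent $i$ can raise $U^i$ by more than $\epsilon^i$ through a behavioral deviation, from any initial state.

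The result to be improved is the following.

**Proposition 1 (Sayin, 2023, Theorem 1).** *Every $M$-stage $\widehat\epsilon$-equilibrium is an $\epsilon$-episodic equilibrium with*

$$
\epsilon^i=\frac{\widehat\epsilon^i+(\gamma^i)^M\delta^i}{\Gamma^i_M}.\tag{1}
$$

**Example 1.** Two time-averaged agents have actions $\{0,1\}$, and the states are *good* and *bad*. The next state is good if and only if both play $1$. Both receive $1$ in the good state and $0$ in the bad state. Let both play $0$ in the bad state and $1$ in the good state, except that agent 1 plays $0$ at the last stage. This is an exact $M$-stage equilibrium with $\delta^i=M$. Repeating it from the good state gives utility $0$, whereas agent 1 obtains $1$ by always playing $1$. Hence the true error is $1$ for every $M$, although $G$ is complete.

A sharper analysis of plain repetition therefore cannot give a decaying error, and the episode itself has to change.

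**Definition 2 (Extension).** An *extension* of $\widehat\pi$ is a Markov profile consisting of some opening stages, then $\widehat\pi$, and then some closing stages.

Our hypotheses concern what coalitions can enforce with certainty. For a coalition $K\subseteq\{1,\dots,N\}$ and a set $B\subseteq S$, let

$$
\mathrm{Pre}_K(B):=\{s:\ \exists a^K\ \ \forall a^{-K},\ \ p(B\mid s,a^K,a^{-K})=1\}.
$$

**Definition 3 (Forcing).** The coalition $K$ *forces $B$ in $h$ stages* if the $h$-fold iterate $\mathrm{Pre}^h_K(B)$ is nonempty. A *dominion* of $K$ is a nonempty set $D\subseteq\mathrm{Pre}_K(D)$.

In words, $K$ forces $B$ if from some initial state it can guarantee $s_h\in B$. A forced set is nonempty. A set forced in $h+1$ stages is also forced in $h$ stages.

## 3 Finite-horizon Approximation for Two Agents

Throughout this section, $N=2$ and $j$ denotes the opponent of $i$.

**Assumption 1.** *There is an integer $h\ge1$ such that every set forced by agent 1 in $h$ stages meets every set forced by agent 2 in $h$ stages.*

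The assumption does not involve the rewards and does not require $G$ to be connected. It holds with $h=1$ under the classical ergodicity condition that any two state-action pairs have a common possible successor. It also holds if each agent can unilaterally give positive probability to a fixed next state, as in Example 1. If $p(s\mid s,a)>0$ for all $(s,a)$, the iterates $\mathrm{Pre}^k_i(B)$ decrease in $k$, and the assumption says exactly that the agents have no disjoint dominions.

For $w:S\to\mathbb R$, define the reward-free minmax operator and its contraction coefficients by

$$
\Psi^i w(s):=\min_{\mu^j\in\Delta^j}\max_{a^i\in A^i}\sum_{s_+}p(s_+\mid s,a^i,\mu^j)\,w(s_+),
\qquad
\chi_R:=\max_{i}\ \sup_{w:S\to[0,1]}\mathrm{sp}\big((\Psi^i)^Rw\big).
$$

The operator $\Psi^i$ is monotone, and it commutes with positive scaling and with the addition of constants. Consequently,

$$
\chi_R\le1,\qquad \mathrm{sp}\big((\Psi^i)^Rw\big)\le\chi_R\,\mathrm{sp}(w),\qquad \chi_{R+R'}\le\chi_R\chi_{R'}.
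$$

**Lemma 1.** *Under Assumption 1, $\chi_R\le(1-\rho^h/2)^{\lfloor R/h\rfloor}$.*

*Proof.* It suffices to treat $R=h$. Let $w:S\to[0,1]$ and $B:=\{s:w(s)\ge1/2\}$. By Assumption 1, either $i$ does not force $B$ or $j$ does not force $S\setminus B$ in $h$ stages.

Suppose $s\notin\mathrm{Pre}_i^{k+1}(B)$. Against the uniform $\mu^j$, every action $a^i$ leads outside $\mathrm{Pre}_i^k(B)$ with probability at least $\rho$. Induction on $k$ gives $(\Psi^i)^kw\le1-\rho^k/2$ outside $\mathrm{Pre}^k_i(B)$.

Similarly, bounding the maximum over $a^i$ from below by the uniform average gives $(\Psi^i)^kw\ge\rho^k/2$ outside $\mathrm{Pre}^k_j(S\setminus B)$. For $k=h$, one of these two bounds holds on all of $S$. $\square$

The next theorem is the main result. Its first part holds in every two-agent SG.

**Theorem 1.** *Consider a two-agent SG with arbitrary discount factors, and let $\widehat\pi$ be an $M$-stage $\widehat\epsilon$-equilibrium with $M\ge1$. For every integer $R\ge0$ and every $\kappa>0$, there is an extension of $\widehat\pi$, with at most $R\delta/\kappa$ opening stages and $R$ closing stages, that is an $\epsilon$-episodic equilibrium with*

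$$
\epsilon^i=\frac{\widehat\epsilon^i+(\gamma^i)^M\,(\chi_R\,\delta+3R+\kappa)}{\Gamma^i_M}.\tag{2}
$$

*Under Assumption 1, take $\kappa=R=h\lceil2\rho^{-h}\log(2+\delta)\rceil$. Then the episode has at most $3M+R$ stages, and*

$$
\epsilon^i\le\frac{\widehat\epsilon^i+5R\,(\gamma^i)^M}{\Gamma^i_M}
\le\frac{\widehat\epsilon^i}{\Gamma^i_M}+\frac{5h\lceil2\rho^{-h}\log(2+2M)\rceil}{M}.\tag{3}
$$

*Proof.* We prepend equilibrium stages until each agent's minmax continuation value is close to the agent's worst continuation value. At that point, the agents can minmax each other and neither has much to gain by deviating.

*Opening stages.* Let $w=(w^1,w^2)$ be the utilities of the current finite-horizon $\widehat\epsilon$-equilibrium, as functions of the initial state. Initially, $w^i=\widehat U^i_M(\widehat\pi;\cdot)$. To prepend a stage, choose at each state $s$ any Nash equilibrium of the game with payoffs

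$$
r^i(s,a)+\gamma^i\sum_{s_+}p(s_+\mid s,a)\,w^i(s_+).
$$

A deviator's continuation is at most $w^i+\widehat\epsilon^i$, so the longer profile is again an $\widehat\epsilon$-equilibrium. Since rewards lie in $[0,1]$ and each agent best responds in the stage game, the new utility lies between $\gamma^i\Psi^iw^i$ and $1+\gamma^i\max w^i$.

Define

$$
g^i(w):=(\gamma^i)^R\big[\min(\Psi^i)^Rw^i-\min w^i\big]\ \ge0 .
$$

After $R$ prepended stages, the new utilities $\widetilde w^i$ satisfy

$$
\min\widetilde w^i\ge g^i(w)+(\gamma^i)^R\min w^i,\qquad \max\widetilde w^i\le R+(\gamma^i)^R\max w^i .
$$

Therefore,

$$
\mathrm{sp}(\widetilde w^i)\le\mathrm{sp}(w^i)+R-g^i(w).\tag{4}
$$

As long as $g^1(w)+g^2(w)>2R+\kappa$, prepend a block of $R$ stages and update $w$. By (4), each block lowers $\mathrm{sp}(w^1)+\mathrm{sp}(w^2)$ by more than $\kappa$. The procedure thus stops after at most $\delta/\kappa$ blocks. Call the resulting profile the *body*. It is an $M'$-stage $\widehat\epsilon$-equilibrium for some $M'\ge M$, and its utilities satisfy

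$$
\mathrm{sp}(w^i)\le\delta,\qquad g^i(w)\le2R+\kappa\qquad(i=1,2).\tag{5}
$$

*Closing stages.* At a closing stage that is followed by $k$ further closing stages, let agent $j$ play at state $s$ a minimizer in the definition of $\Psi^i\big((\Psi^i)^kw^i\big)(s)$. The prescription aimed at agent 1 concerns only agent 2's action, and vice versa, so both can be followed at once.

Let $s'$ be the state at which the next body begins. Whatever agent $i$ does, and wherever the closing stages start, backward induction gives

$$
\mathrm E[w^i(s')]\le\max(\Psi^i)^Rw^i\le\min(\Psi^i)^Rw^i+\chi_R\,\delta.\tag{6}
$$

*The error.* Put $T:=M'+R$. After the first body, the play consists of cycles of length $T$, each made of the closing stages and the following body. Discount the rewards of a cycle to its first stage. Given any past history, (6) shows that a deviating agent $i$ expects at most

$$
R+(\gamma^i)^R\big[\min(\Psi^i)^Rw^i+\chi_R\,\delta+\widehat\epsilon^i\big]
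$$

from the cycle. When both agents conform, agent $i$ expects at least $(\gamma^i)^R\min w^i$. By (5), these two numbers differ by at most $\beta+(\gamma^i)^R\widehat\epsilon^i$, where $\beta:=\chi_R\delta+3R+\kappa$. In the first body, the gain is at most $\widehat\epsilon^i$.

If $\gamma^i=1$, the gain in $U^i$ is therefore at most $(\widehat\epsilon^i+\beta)/T$. If $\gamma^i<1$, it is at most

$$
(1-\gamma^i)\Big[\widehat\epsilon^i+\sum_{\ell\ge0}(\gamma^i)^{M'+\ell T}\big(\beta+(\gamma^i)^R\widehat\epsilon^i\big)\Big]
=\frac{\widehat\epsilon^i+(\gamma^i)^{M'}\beta}{\Gamma^i_T}.
$$

Since $T\ge M'\ge M$, both cases give (2).

For the stated choice of $R$, Lemma 1 gives $\chi_R\le1/(2+\delta)$, so $\beta\le1+4R\le5R$. The remaining claims follow from $\delta\le2M$. $\square$

**Remark 1.** For $R=0$, nothing is added, and the proof gives (1) because $g^i=0$ and $\mathrm{sp}(w^i)=\delta^i$. Also, the opening stages may use any stage equilibria. Given a backward-induction equilibrium of length $3M$, one can apply (3) to its last $M$ stages and use its own earlier stages as the opening. The construction then discards an initial segment and appends only $O(\log M)$ new stages.

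**Remark 2.** The rate in (3) is optimal up to the logarithm for extensions of length $O(M)$. Let $S=A^1=\{0,1\}$, let the next state equal $a^1$, and take $r^1=(2s+1-a^1)/3$, $r^2=0$ and $\gamma^1=1$. Assumption 1 holds because agent 2 forces only $S$. Agent 1's total reward equals $\sum_k(1+a^1_k)/3$ up to a bounded term. Backward induction prescribes $a^1=0$ at the last stage in both states. Every extension of length $T$ thus has error at least $1/(3T)$.

Under Assumption 1, taking $\kappa=\sqrt M$ in (2), with $R$ as in (3), turns any exact equilibrium into an $o(1)$-episodic equilibrium with only $o(M)$ added stages. The following theorem shows that this property fails without the assumption. It enlarges the action sets by messages that do not affect transitions, which leaves the operators $\mathrm{Pre}_i$ unchanged.

**Theorem 2.** *Suppose that $G$ is strongly connected and aperiodic, and that Assumption 1 fails. Consider the time-averaged SG in which each agent chooses an action in $A^i$ and a message in $\{1,2\}$, transitions follow $p$, and agent $i$ receives $1$ if both messages equal $i$ and $0$ otherwise. There is $c>0$ such that, for all large $M$, some exact $M$-stage equilibrium has no extension with at most $cM$ added stages that is a $(c,c)$-episodic equilibrium.*

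*Proof.* Let the agents force disjoint sets $B^1$ and $B^2$ in $h=3^{|S|}$ stages, and put $D^i_k:=\mathrm{Pre}^k_i(B^i)$. The sets $D^1_k$ and $D^2_k$ are disjoint by induction, since from a common state the two enforcing actions would lead into $D^1_{k-1}\cap D^2_{k-1}$. They are nonempty for $k\le h$. There are only $3^{|S|}$ pairs of disjoint sets, so two of the pairs with $k\le h$ coincide. Hence $D^i_k\neq\emptyset$ for all $k\ge0$.

Let $\nu$ be the stationary distribution under uniformly random actions. Put $\nu_0:=\min\nu>0$ and $c:=\nu_0/10$. Choose $R$ so that $R$ uniform stages bring the state distribution within total variation distance $c$ of $\nu$, from any state.

Define $\widehat\pi$ as follows. Its first $M':=M-2R$ stages form the *main part*. When $k$ stages of the main part remain, both agents send $1$ if the state is in $D^1_k$ and send $2$ otherwise. These messages induce a constant-sum game in the original actions, and the agents play its backward-induction saddle points. In the last $2R$ stages, both send $1$ and choose actions uniformly. Changing one's message never helps, and the last $2R$ rewards do not depend on the state. Thus $\widehat\pi$ is an exact equilibrium.

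Take any extension with $L\le cM$ added stages. Apart from an initial segment, its repetition consists of cycles made of, in order:

1. the last $R$ stages of $\widehat\pi$;
2. the $L$ added stages;
3. the main part;
4. the next $R$ stages of $\widehat\pi$.

Let $W^i$ be agent $i$'s expected reward in part 3 when part 2 starts from $\nu$ and both agents conform. Since $W^1+W^2=M'$, some agent $i$ has $W^i\le M'/2$. Because of part 1, conforming from any initial state of the cycle gives an expected reward in part 3 within $cM'$ of $W^i$. It therefore gives at most $W^i+cM'+L+2R$ per cycle.

Let this agent deviate as follows. If a cycle starts in $D^i_{R+L+M'}$, the agent sends message $i$ throughout parts 1–3 and keeps the state in $D^i_k$ when $k$ stages remain until the end of part 3. This earns $M'$ in part 3. At all other times, the agent conforms.

Each cycle is preceded by $R$ uniform stages, so it starts in that set with probability $q\ge\nu_0-c$. The deviator's expected reward per cycle is at least

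$$
qM'+(1-q)(W^i-cM')\ge W^i+qM'/2-cM'.
$$

The gain in $U^i$ is thus at least $(\nu_0M'/4-L-2R)/(M+L)$, which exceeds $c$ for all large $M$. $\square$

## 4 Smoothed Approximation for Many Agents

With three or more agents, one profile cannot in general minmax everyone at once. This section instead reduces the spans through opening stages in which the agents use smoothed best responses.

Fix $\bar\gamma\in[1/2,1)$ and put $b_*:=1/(1-\bar\gamma)$. Call agent $i$ *patient* if $\gamma^i>\bar\gamma$. Call a coalition *admissible* if it contains only patient agents and does not separate two agents who have the same reward function and discount factor.

**Assumption 2.** *There is an integer $h\ge1$ such that:*

*(a) every state can be reached from every state by a path of exactly $h$ edges in $G$;*

*(b) whenever two or more admissible coalitions force pairwise disjoint sets in $h$ stages, these coalitions have a common member.*

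Both conditions persist when $h$ increases. Condition (a) holds for some $h$ exactly when $G$ is strongly connected and aperiodic. Under (a), the empty coalition forces only $S$. Hence (b) holds in each of the following cases:

- All patient agents share their reward function and discount factor, so that at most one admissible coalition is nonempty. This covers identical-interest SGs. For a suitable $\bar\gamma$, it also covers SGs with a single time-averaged agent.
- There is an agent without whom no coalition forces a proper subset of $S$.
- There are two agents and Assumption 1 holds.

A *response rule* consists of continuous maps $\mathrm{br}^i:\mathbb R^{A^i}\to\Delta^i$, a number $\xi\ge0$, and a nonincreasing function $\phi:[0,\infty)\to(0,1/\bar A]$ such that, for all $q$ and $a^i$,

$$
q(\mathrm{br}^i(q))\ge\max q-\xi,\qquad \mathrm{br}^i(q)(a^i)\ge\phi(\mathrm{sp}(q)).\tag{7}
$$

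The *logit* rule, $\mathrm{br}^i(q)(a^i)\propto e^{q(a^i)/\tau}$ with $\tau>0$, has $\xi=\tau\log\bar A$ and $\phi(z)=e^{-z/\tau}/\bar A$.

The *log-barrier* rule maximizes $q(\mu)+\tau\sum_{a^i}\log\mu(a^i)$. Its maximizer is $\mu(a^i)=\tau/(\lambda-q(a^i))$, where $\lambda=q(\mu)+\tau|A^i|>\max q$. It therefore has $\xi=\tau\bar A$ and $\phi(z)=\tau/(\xi+z)$.

Given $\widehat\pi$, put $v^i_L:=\widehat U^i_M(\widehat\pi;\cdot)$. A *smoothed opening* of length $L$ is any solution, for $m=L-1,\dots,0$, of

$$
\begin{aligned}
Q^i_m(s,a)&=r^i(s,a)+\gamma^i\sum_{s_+}p(s_+\mid s,a)\,v^i_{m+1}(s_+),\\
\pi^i_m(s)&=\mathrm{br}^i\big(Q^i_m(s,\cdot,\pi^{-i}_m(s))\big),\qquad v^i_m(s)=Q^i_m(s,\pi_m(s)).
\end{aligned}\tag{8}
$$

Solutions exist by Brouwer's theorem. Finally, put

$$
H:=N^2h,\qquad f(b):=\frac{2b}{p_0\,\phi(b+\xi)^N},
$$

and let $F$ be the $H$-fold iterate of $f$. The function $f$ is increasing and satisfies $f(b)\ge b$.

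The next lemma says that if no agent's worst value grows quickly, then all spans are bounded.

**Lemma 2.** *Suppose that Assumption 2 holds. Let $v_0,\dots,v_H$ satisfy (8), where $v_H$ is the finite, unnormalized utility of some strategy profile. If $b\ge b_*$ and*

$$
\min v^i_0-(\gamma^i)^H\min v^i_H\le b\quad\text{for all } i,\tag{9}
$$

*then $\mathrm{sp}(v^i_H)\le F(b)$ for all $i$.*

*Proof.* Put $x^i_m(s):=v^i_m(s)-(\gamma^i)^{H-m}\min v^i_H$. Then $x^i_H\ge0$ and

$$
x^i_m(s)=r^i(s,\pi_m(s))+\gamma^i\sum_{s_+}p(s_+\mid s,\pi_m(s))\,x^i_{m+1}(s_+)\ \ge0.\tag{10}
$$

Let $b_0:=b$ and $b_{m+1}:=f(b_m)$. Give the state $s$ at stage $m$ the *label*

$$
I_m(s):=\{i:\ x^i_m(s)\le b_m\}.
$$

An agent who is not patient has $x^i_m\le v^i_m\le b_*$ and so belongs to every label. Agents with the same reward function and discount factor have the same values. Hence the complement of every label is admissible.

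We first show that the agents outside a label can prevent it from shrinking. That is, for $m<H$ and $I=I_m(s)$,

$$
s\in\mathrm{Pre}_{I^c}\big(\{s_+:\ I_{m+1}(s_+)\supseteq I\}\big).\tag{11}
$$

For $i\in I$, the numbers $Q^i_m(s,a^i,\pi^{-i}_m(s))-(\gamma^i)^{H-m}\min v^i_H$ are nonnegative. By (7), they are at most $b_m+\xi$. Thus each agent in $I$ plays every action with probability at least $\phi(b_m+\xi)$. For each agent outside $I$, fix a most likely action. Its probability is at least $1/\bar A\ge\phi(b_m+\xi)$.

Complete these fixed actions by any $a^I$, and let $s_+$ be a possible successor. Under $\pi_m(s)$, the state $s_+$ has probability at least $p_0\,\phi(b_m+\xi)^N$. For a patient agent $i\in I$, equation (10) and $\gamma^i\ge1/2$ give

$$
b_m\ge\tfrac12\,p_0\,\phi(b_m+\xi)^N\,x^i_{m+1}(s_+),
$$

so $i\in I_{m+1}(s_+)$. This proves (11).

Let $n^i_m$ be the largest size of a stage-$m$ label containing $i$. It is defined at $m=0$ by (9). By (11), it remains defined and is nondecreasing in $m$. The integer $\sum_i n^i_m$ lies between $N$ and $N^2$. It is therefore constant on one of the intervals $[\ell h,(\ell+1)h]$ with $\ell=0,\dots,N^2-N$. Call this interval $[t,t+h]$. Every $n^i_m$ is constant on it.

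For each $i$, choose a stage-$t$ label $J_i\ni i$ of size $n^i_t$. Within the interval, any label containing $J_i$ must equal $J_i$. By (11), the coalition $J_i^c$ therefore forces the set $\{s:I_{t+h}(s)=J_i\}$ in $h$ stages.

Distinct labels give disjoint sets, and $\bigcap_iJ_i^c=\emptyset$ because $i\in J_i$. By Assumption 2(b), all the $J_i$ coincide. Hence some state has the full label at stage $t$.

By (11), the full label passes along every edge of $G$. Since $H-t\ge h$, Assumption 2(a) shows that every state has the full label at stage $H$. Thus $\mathrm{sp}(v^i_H)=\max x^i_H\le b_H=F(b)$. $\square$

In the following theorem we allow $M=0$, in which case $\widehat\pi$ is empty and $\widehat\epsilon=\delta=0$.

**Theorem 3.** *Suppose that Assumption 2 holds, and let $\widehat\pi$ be an $M$-stage $\widehat\epsilon$-equilibrium. Let $\kappa\ge b_*$, $L\ge H\lceil\delta/\kappa\rceil$ and $T:=L+M\ge1$. For every extension of $\widehat\pi$ by a smoothed opening of length $L$, the sum of the spans is at most*

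$$
\Lambda:=NF(\kappa+NH)+2NH,
$$

*and the extension is an $\epsilon$-episodic equilibrium with*

$$
\epsilon^i=\xi+\frac{\widehat\epsilon^i+(\gamma^i)^T\Lambda}{\Gamma^i_T}.\tag{12}
$$

*In particular, let $M\ge1$ and $\theta:=\frac12(N+1)^{-H}$. With a suitable log-barrier rule, $L\le CM^{1-\theta}$ opening stages give*

$$
\epsilon^i\le\frac{\widehat\epsilon^i}{\Gamma^i_M}+CM^{-\theta},
$$

*where $C$ depends only on $N,h,\bar A,p_0$ and $\bar\gamma$.*

*Proof.* Put $\Sigma_m:=\sum_i\mathrm{sp}(v^i_m)$ and $b:=\kappa+NH$. By (8),

$$
\gamma^i\min v^i_{m+1}\le v^i_m\le1+\gamma^i\max v^i_{m+1},
$$

so one backward step raises each span by at most $1$.

If $\Sigma_{m+H}>NF(b)$, Lemma 2 gives an agent $i$ with $\min v^i_m>(\gamma^i)^H\min v^i_{m+H}+b$. For this agent, $\mathrm{sp}(v^i_m)\le\mathrm{sp}(v^i_{m+H})+H-b$, and hence $\Sigma_m\le\Sigma_{m+H}-\kappa$. In all cases,

$$
\Sigma_m\le\max\{\Sigma_{m+H}-\kappa,\ NF(b)+NH\}.
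$$

Start from $\Sigma_L=\delta$ and apply this inequality $\lfloor L/H\rfloor\ge\delta/\kappa$ times. Fewer than $H$ stages remain, so $\Sigma_0\le\Lambda$.

By (7) and backward induction, agent $i$'s best-response utility in the $T$-stage game exceeds $v^i_0$ by at most $\xi\Gamma^i_L+(\gamma^i)^L\widehat\epsilon^i$. Proposition 1 now gives (12).

For the log-barrier rule and $z\ge\xi$, we have $\phi(z+\xi)\ge\xi/(3\bar Az)$. With $c_0:=2(3\bar A)^N/p_0$, this yields $c_0f(z)/\xi\le(c_0z/\xi)^{N+1}$. Iterating,

$$
F(z)\le\frac{\xi}{c_0}\Big(\frac{c_0z}{\xi}\Big)^{(N+1)^H}.
$$

Choose $\xi=M^{-\theta}$, $\kappa=b_*M^\theta$ and $L=H\lceil NM/\kappa\rceil$. Then $L=O(M^{1-\theta})$. Since $2\theta(N+1)^H=1$, also $\Lambda=O(M^{1-\theta})$. Substituting into (12) completes the proof. $\square$

## 5 Learning and Existence Results

Sayin (2023, Theorem 3) studies episodic individual Q-learning in two-agent zero-sum SGs, identical-interest SGs, and switching-controller SGs with zero-sum or potential rewards. Under step-size and connectivity conditions, that theorem states that the iterates converge almost surely to a solution of (8) with the logit rule, $M$ stages and zero terminal values. Its error bound contains the span of this unknown limit. Theorem 3, applied to the empty profile with $\kappa=b_*$, bounds that span for every solution of the limit equations.

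**Corollary 1.** *Suppose that Assumption 2 holds, and fix $\tau>0$. Let $\Lambda_\tau:=NF(b_*+NH)+2NH$ for the logit rule, which does not depend on $M$. Every $M$-stage logit solution of (8) with zero terminal values has $\delta\le\Lambda_\tau$ and is an $\epsilon$-episodic equilibrium with*

$$
\epsilon^i\le\tau\log\bar A+\frac{\Lambda_\tau}{M}.
$$

Thus any accuracy is reached at the limits of the dynamics by choosing first $\tau$ and then $M$. If $G$ is strongly connected and aperiodic, no further condition is needed for identical interests, or for one time-averaged and one discounted agent.

**Remark 3.** Connectivity alone is not enough in the other cases. Let $S=\{1,2\}$, let agent $i$ choose the next state when the state is $i$, and take $r^i=\mathbb I_{\{s=i\}}$ and $\gamma^i=1$. This SG is constant-sum, has switching controllers, and has a complete graph. Against a fully mixed episodic strategy, agent $i$ can wait for state $i$ and stay there, obtaining utility $1$. The two utilities sum to $1$, so every logit limit has error at least $1/2$ for some agent, whatever $\tau$ and $M$ are.

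Lemma 2 also gives a time-averaged counterpart of the existence result in Sayin (2023, Proposition 1), which covers discounted SGs.

**Proposition 2.** *Let all agents be time-averaged and let $G$ be strongly connected. Suppose that any two or more admissible coalitions with pairwise disjoint dominions have a common member. Then, for every $\epsilon>0$, there is a stationary $\epsilon$-equilibrium. In particular, $\epsilon$-episodic equilibria of every length exist.*

*Proof.* Following the aperiodicity transformation of Schweitzer (1971), let

$$
p'(s_+\mid s,a):=\tfrac12\,p(s_+\mid s,a)+\tfrac12\,\mathbb I_{\{s_+=s\}}.
$$

The predecessor operator of $p'$ is $B\mapsto B\cap\mathrm{Pre}_K(B)$. Its iterates stabilize within $|S|$ steps, so a set forced in $|S|$ stages under $p'$ contains a dominion under $p$. Hence $p'$ satisfies Assumption 2 with $h=|S|$ and $\bar\gamma=1/2$, for every common discount factor $\gamma\in(1/2,1)$.

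Fix a logit rule with $\xi\le\epsilon/2$. By Brouwer's theorem, (8) with kernel $p'$ and discount factor $\gamma$ has a solution $(\pi,v)$ that does not depend on $m$, with $0\le v^i\le1/(1-\gamma)$. Here $v$ is the unnormalized discounted utility of $\pi$. Since $(1-\gamma^H)\min v^i\le H$, Lemma 2 applied to $p'$ gives $\mathrm{sp}(v^i)\le F(H+2)$, independently of $\gamma$.

With $u^i:=\gamma v^i/2$, we have

$$
Q^i(s,a)-v^i(s)=r^i(s,a)+\sum_{s_+}p(s_+\mid s,a)\,u^i(s_+)-u^i(s)-(1-\gamma)v^i(s).
$$

The left side has mean zero under $\pi(s)$, and mean at most $\xi$ under any deviation by agent $i$. Along a play of the original SG, the terms in $u^i$ telescope in expectation. Conforming therefore yields at least $(1-\gamma)\min v^i$, and deviating yields at most $(1-\gamma)\max v^i+\xi$. The difference is at most $\epsilon$ when $\gamma$ is close enough to $1$. $\square$

## 6 Conclusion

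This paper showed that the span term in the finite-horizon approximation of SGs can be controlled by adding stages to the episode. For two agents who cannot force disjoint sets, the error is $O(\log M/M)$ for all rewards and discount factors, and for strongly connected aperiodic SGs the hypothesis is necessary in the sense of Theorem 2. For any number of agents, smoothed openings give a polynomial rate and a span bound for episodic learning that does not depend on the episode length.

Several questions remain open. The two-agent upper and lower bounds differ by a factor of $\log M$. For three or more agents, Assumption 2 is only shown to be sufficient, and the exponent $\theta$ is very small. The constant $\Lambda_\tau$ is an iterated exponential in $1/\tau$, so Corollary 1 is mainly qualitative. Finally, the closing stages of Theorem 1 use the opponent's values, and it is not known whether payoff-based dynamics can attain the same rate.

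## References

- M. Akian, S. Gaubert, and A. Hochart. Ergodicity conditions for zero-sum games. *Discrete and Continuous Dynamical Systems*, 35, 2015.
- M. Akian, S. Gaubert, and A. Hochart. A game theory approach to the existence and uniqueness of nonlinear Perron–Frobenius eigenvectors. *Discrete and Continuous Dynamical Systems*, 40, 2020.
- D. Blackwell and T. S. Ferguson. The Big Match. *Annals of Mathematical Statistics*, 39, 1968.
- H. S. Chang and S. I. Marcus. Two-person zero-sum Markov games: Receding horizon approach. *IEEE Transactions on Automatic Control*, 48, 2003.
- K. Chatterjee and D. Lurie. ε-Consistent Nash equilibria in weakly communicating multiplayer partially observable stochastic games with Borel payoffs. arXiv:2612.34725, 2026.
- C. Daskalakis, N. Golowich, and K. Zhang. The complexity of Markov equilibrium in stochastic games. *Conference on Learning Theory*, 2023.
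- A. Federgruen. On N-person stochastic games with denumerable state space. *Advances in Applied Probability*, 10, 1978.
- D. Fudenberg and E. Maskin. The folk theorem in repeated games with discounting or with incomplete information. *Econometrica*, 54, 1986.
- O. Hernández-Lerma and J. B. Lasserre. Error bounds for rolling horizon policies in discrete-time Markov control processes. *IEEE Transactions on Automatic Control*, 35, 1990.
- A. Hochart. An accretive operator approach to ergodic zero-sum stochastic games. *Journal of Dynamics and Games*, 6, 2019.
- J. Pérolat, B. Piot, B. Scherrer, and O. Pietquin. On the use of non-stationary strategies for solving two-player zero-sum Markov games. *AISTATS*, 2016.
- M. O. Sayin. Finite-horizon approximations and episodic equilibrium for stochastic games. arXiv:2310.07256, 2023.
- P. J. Schweitzer. Iterative solution of the functional equations of undiscounted Markov renewal programming. *Journal of Mathematical Analysis and Applications*, 34, 1971.
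- L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39, 1953.
- M. J. Sobel. Noncooperative stochastic games. *Annals of Mathematical Statistics*, 42, 1971.
- A. E. Yorulmaz, U. Aydin, and T. Başar. Independent reinforcement learning in discounted Markov games. arXiv:2609.00504, 2026.
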